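# Counting the decision functions of chain classifiers based on Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chain classifiers built on Bayesian network-augmented naive Bayes models are known to induce more multi-label decision functions than binary relevance. We determine how many more. Take $h$ labels, $M$ predictor configurations and base models of dimension $o(\min(h,M))$. The logarithm of the ratio of the two counts is then asymptotic to $M^2\Phi(h/M)$ for an explicit function $\Phi$, and hence to $\frac{h^2}{2}\log\frac Mh$ when $h=o(M)$. This follows from a counting formula for chains, with a uniform error term, valid for all alphabets and all predictor sub-graphs without V-structures. For naive Bayes over binary predictors, we obtain the asymptotics however slowly $h$ grows, and the order of magnitude for every $h\ge2$.

## 1. Introduction

Let $X_1,\dots,X_n$ be categorical predictors, where $X_i$ takes $m_i\ge2$ values. Let $\Omega$ be the set of their $M=\prod_i m_i$ configurations. A classifier for $h$ labels induces a decision function

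$$\mathbf f=(f_1,\dots,f_h):\Omega\to\{-1,+1\}^h .$$

*Binary relevance* computes each $f_k$ from the predictors alone. A *chain classifier* [14] also gives the $k$th base model the predictions $f_1,\dots,f_{k-1}$.

Varando et al. [18] compared the two methods for Bayesian network-augmented naive Bayes (BAN) base models without V-structures. Let $\mathcal D$ and $\mathcal F$ be the sets of decision functions of binary relevance and of the corresponding naive BAN chain. Their Theorem 8 states that $|\mathcal F|>|\mathcal D|$ when no predictor sub-graph is complete, and their Lemma 9 gives $|\mathcal F\setminus\mathcal D|>M(3^{h-1}-1)$. They left open the true size of the gain, which we measure by

$$\Gamma=\log\big(|\mathcal F|/|\mathcal D|\big).$$

Logarithms are to base 2, and $H_2$ is the binary entropy function.

We prove a formula for $\log|\mathcal F|$ that holds for all sub-graphs without V-structures (Theorem 8). When the base models have dimension $o(\min(h,M))$, we obtain (Theorem 9)

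$$\Gamma\sim M^2\,\Phi(h/M),\qquad \Phi(\alpha)=\int_0^\alpha H_2\big(\min(t,\tfrac12)\big)\,dt. \tag{1}$$

For naive Bayes (NB) over binary predictors, (1) holds whenever $h,n\to\infty$. In that model $|\mathcal F|/|\mathcal D|$ is already exponential in $n$ for two labels (Theorem 12).

The closest other work concerns threshold gates. Single gates were counted by Zuev [23], Kahn et al. [7] and Xie [20], and polynomial threshold functions by Baldi and Vershynin [3] and Anthony [1]. Read and Hollmén [13] interpreted the labels of a chain as hidden nodes of a network. Baldi and Vershynin [2] found the logarithm of the number of functions of a layered network up to a constant factor. Lupanov [8] showed that $(2+o(1))\sqrt{2^n/n}$ threshold gates compute every Boolean function, which implies (1) for binary NB at that particular number of labels. Borrowed techniques are credited where they are used.

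Section 2 develops one-label tools. Section 3 treats binary relevance and Section 4 treats chains. Section 5 compares the two methods, and Section 6 lists what remains open.

## 2. Expressive power of one-label BAN classifiers

For a predictor sub-graph $\mathcal G$, let $\mathcal P_{\mathcal G}\subseteq\mathbb R^\Omega$ be the space of sums $\sum_i g_i(x_i,\mathbf x_{\mathbf{pa}(i)})$. For $W\subseteq \mathbb R^\Omega$, let $sgn(W)$ be the set of signs of the nowhere vanishing elements of $W$. If $\mathcal G$ has no V-structures, the BAN classifiers with sub-graph $\mathcal G$ induce exactly the set $sgn(\mathcal P_{\mathcal G})$ [17].

We use three elementary properties of $\mathcal P_{\mathcal G}$.

- It is spanned by integer-valued functions.
- It contains every sum of functions of single predictors. In particular, it contains the constants, the mixed-radix bijection $\iota:\Omega\to\{0,\dots,M-1\}$, and, for each point, a function that is positive there and negative elsewhere.
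- It is invariant under the group that permutes the values of each predictor. This group is transitive on $\Omega$.

**Definition 1.** For a subspace $W\subseteq\mathbb R^\Omega$, the *nullity* of $S\subseteq\Omega$ is $\nu_W(S)=|S|-\dim W|_S$. The set $S$ is *$W$-independent* if $\nu_W(S)=0$. We put

$$N_j(W)=|\{S\subseteq\Omega:\ \nu_W(S)\le j\}|.$$

Nullity is nondecreasing in $S$. Adding a function $f$ to $W$ lowers $\nu_W(S)$ by one if $f|_S\notin W|_S$, and otherwise leaves it unchanged. A maximal independent subset of $S$ omits exactly $\nu_W(S)$ points, and the values of $w\in W$ on that subset determine $w|_S$. We write $\binom M{\le D}=\sum_{i\le D}\binom Mi$.

**Lemma 1.** *Every subspace $W$ satisfies $|sgn(W)|\le N_0(W)$. Moreover, with $D=\min(M,\dim\mathcal P_{\mathcal G}+j)$,*

$$\Big(1+\frac MD\Big)^D\le N_j(\mathcal P_{\mathcal G})\le\binom M{\le D}\le\Big(\frac{eM}D\Big)^D .$$

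**Proof.** By Pajor's lemma [12], a family of sign vectors shatters at least as many sets as it has members. A dependent set supports a nonzero vector $c$ orthogonal to $W$. No element of $W$ has the signs of $c$ on the support of $c$, so dependent sets are not shattered. This proves the first claim.

A set of nullity at most $j$ has at most $D$ points, which gives the upper bounds. These sets are the independent sets of a matroid of rank $D$, called an elongation [19]. The matroid is invariant under a transitive group.

Let $Z$ be the closure of an independent $i$-set of this matroid. A random translate of a basis meets $Z$ in at most $i$ points, and in $D|Z|/M$ points on average. Hence $|Z|\le iM/D$, and the $i$-set has at least $M(D-i)/D$ independent one-point extensions. There are therefore at least $\binom Di(M/D)^i$ independent $i$-sets. Summing over $i$ completes the proof. □

The first inequality can nearly be reversed after translating $W$ by a suitable function $\varphi$. For $A\subseteq\Omega$, let $\Sigma(\varphi+W,A)$ be the set of sign vectors on $A$ of those functions $\varphi+w$, $w\in W$, that have no zero in $A$.

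**Definition 2.** A $W$-independent set $S$ is *$\varphi$-regular* if, for every $x\in\Omega\setminus S$, some function in $\varphi+W$ vanishes on $S$ but not at $x$.

**Lemma 2.** *Let $W$ contain the constants and be spanned by integer-valued functions.*

*(a) The number of $\varphi$-regular subsets of $A$ is at most $|\Sigma(\varphi+W,A)|$. The empty set is $\varphi$-regular.*

*(b) Let $p\ge M^3$ be prime, let $z$ be uniform in $\{0,\dots,p-1\}$, and put $\varphi(x)=z^{\iota(x)}\bmod p$, with $0^0=1$. Each fixed $W$-independent set is $\varphi$-regular with probability at least $1-1/M$.*

**Proof.** (a) The sign vectors correspond to the regions cut out of $W$ by the affine hyperplanes $\{w:w(x)=-\varphi(x)\}$, $x\in A$. An affine arrangement has at least as many regions as nonempty intersections of subfamilies. This is Zuev's inequality [23], as stated in [3, Lemma 2.2].

The hyperplanes indexed by a regular set $S$ have a nonempty intersection. That intersection lies in the hyperplane of $x$ only when $x\in S$. Distinct regular sets thus give distinct intersections. The empty set is regular because $W$ contains the constants.

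(b) We use polynomial identity testing [15]. If the condition fails at $x$, then $S\cup\{x\}$ is dependent and some $\varphi+w$ vanishes on it. Take an integer vector $c$ with coprime entries, supported in $S\cup\{x\}$ and orthogonal to $W$. It can be chosen independently of $z$.

Then $\sum_y c_y\varphi(y)=0$, so $z$ is a root modulo $p$ of $\sum_yc_yZ^{\iota(y)}$. This polynomial is nonzero modulo $p$ and has degree less than $M$. A union bound over $x$ gives failure probability at most $M^2/p\le1/M$. □

## 3. Binary relevance with BAN base models

Fix predictor sub-graphs $\mathcal H_1,\dots,\mathcal H_h$ without V-structures, and put

$$V_k=\mathcal P_{\mathcal H_k},\quad d_k=\dim V_k,\quad d=\max_kd_k,\quad \ell=\min(h,M),\quad s=\min(d+h,M).$$

Implied constants are absolute unless stated otherwise. Since $\mathcal D=\prod_k sgn(V_k)$, Lemma 1 gives

$$\log|\mathcal D|\le\sum_k\log N_0(V_k)\le hd\log(eM/d). \tag{2}$$

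**Example 1.** Take binary predictors. Let each $\mathcal H_k$ be complete on $X_1,\dots,X_{n-2}$, and let these variables be the parents of both $X_{n-1}$ and $X_n$. Then $\Omega$ splits into $M/4$ squares, and $V_k$ consists of the functions that are affine on each square. Thus $d=3M/4$ and $|\mathcal D|=14^{hM/4}$.

For NB over binary predictors, $|\mathcal D|=T_n^h$, where $T_n$ is the number of threshold functions on $\{-1,+1\}^n$. By [7] and [20, Theorem 1], respectively,

$$\log T_n=n^2-n\log n+O(n),\qquad T_n\sim2\binom{2^n-1}{n}. \tag{3}$$

For short chains we will need to know that threshold functions do not cluster.

**Lemma 3.** *There is $\varepsilon>0$ such that, for large $n$ and $M=2^n$, at most $2^{-n}T_n$ threshold functions lie within Hamming distance $\varepsilon M$ of any given threshold function $f$.*

**Proof.** We use the sampling method of Clarkson and Shor [5]. Threshold functions are the regions of the central arrangement in $\mathbb R^{n+1}$ with normals $(1,x)$. Perturb the normals into general position, slightly enough that no region disappears.

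Every region now has an extreme ray. Every ray lies on exactly $n$ hyperplanes and borders $2^n$ regions. The number we want is therefore at most $2^nR$, where $R$ counts the rays strictly separated from the region of $f$ by at most $\varepsilon M$ hyperplanes.

Keep each hyperplane independently with probability $\pi=n/(\varepsilon M)\le1/2$. Say that a ray survives if its $n$ hyperplanes are kept and its separating hyperplanes are not. Each of the $R$ rays survives with probability at least $\pi^n4^{-n}$.

If $Z>n$ hyperplanes are kept, the surviving rays correspond to vertices of an $n$-polytope with at most $Z$ facets. By the upper bound theorem [9], there are at most $2\binom Z{\le n/2}$ of them. This bound also holds for $Z\le n$. Taking expectations,

$$R\,\pi^n4^{-n}\le2\sum_{i\le n/2}\frac{(n/\varepsilon)^i}{i!}\le2\varepsilon^{-n/2}e^n .$$

So $2^nR\le2(8e\sqrt\varepsilon)^n(M/n)^n$. By (3), $T_n\ge(M/n)^n$ for large $n$, and a small enough $\varepsilon$ proves the lemma. □

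## 4. Chains with BAN base models

In a naive BAN chain, the earlier labels enter the $k$th model as isolated nodes of its predictor sub-graph. By [18, Section 4],

$$\mathcal F=\{(f_1,\dots,f_h):\ f_k\in sgn(V_k+\langle f_1,\dots,f_{k-1}\rangle)\text{ for all }k\},$$

where $\langle\cdot\rangle$ denotes linear span. The quantity that governs $|\mathcal F|$ is

$$\Lambda=\sum_{k=1}^h\log N_{k-1}(V_k).$$

**Lemma 4.** *Given $f_1,\dots,f_{k-1}$, there are at most $N_{k-1}(V_k)$ choices for $f_k$. Hence $\log|\mathcal F|\le\Lambda\le hs\log(eM/s)$.*

**Proof.** A set that is independent for $V_k+\langle f_1,\dots,f_{k-1}\rangle$ has $V_k$-nullity at most $k-1$. Apply Lemma 1. □

Our first lower bound is explicit. It sweeps a threshold through the values of an injective function, as in the count of Yajima and Ibaraki [21]. Here each label supplies one such sweep to every later label.

**Lemma 5.** *Let $A_1,\dots,A_h\subseteq\Omega$ be disjoint. For each $k$, let $E_k$ be a set of sign vectors on $A_k$, each with at least $b$ positive entries. Suppose each member of $E_k$ is the sign on $A_k$ of some $v\in V_k$ that is negative on $A_{k+1}\cup\dots\cup A_h$. Then*

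$$|\mathcal F|\ge(b+1)^{\binom h2}\prod_k|E_k| .$$

**Proof.** We construct chains in which $f_k|_{A_k}\in E_k$ and $f_k=-1$ on $A_i$ for all $i>k$. Suppose $f_1,\dots,f_{k-1}$ have been built. Put $u_j=(1+f_j)/2$ and $B_j=\{x\in A_j:u_j(x)=1\}$.

Choose a member of $E_k$ and integers $n_1,\dots,n_{k-1}\in\{0,\dots,b\}$. Take the corresponding $v$, and make it injective by adding a small multiple of $\iota$. Then add terms $a_ju_j$ in the order $j=k-1,\dots,1$.

At step $j$ the current function is injective. So an open interval of values of $a_j$ gives exactly $n_j$ positive values, and no zero, on $B_j$. All but finitely many of these values preserve injectivity. The terms added afterwards vanish on $A_j$, and all the added terms vanish on $A_k\cup\dots\cup A_h$.

Finally, add a tiny constant to remove any remaining zeros, and let $f_k$ be the sign of the result. It has the required form, and it determines both the member of $E_k$ and all the $n_j$. Thus there are at least $|E_k|(b+1)^{k-1}$ choices for $f_k$. □

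For $h\le M$, take $b=\lfloor M/h\rfloor$, $A_k=\{(k-1)b\le\iota<kb\}$ and $v=kb-\frac12-\iota$, with $E_k$ consisting of the all-positive vector. In the other direction, use Lemma 4 and $N_{k-1}(V_k)\le\binom M{\le d}\binom M{\le k-1}$. Together these give

$$\binom h2\log\frac Mh\ \le\ \log|\mathcal F|\ \le\ \binom h2\log\frac Mh+O(h^2)+hd\log\frac{eM}d . \tag{4}$$

### 4.1. A random chain that nearly attains the upper bound

The two sides of (4) separate when $h$ is comparable to $M$, or when $d$ is at least comparable to $h$. To cover these cases we build a random chain. Most of its labels are chosen freely on most of $\Omega$. On the remaining small part they are randomized so as to reduce nullities for later labels.

Put $q=\lfloor(\ell/\log^2M)^{1/7}\rfloor$, and assume that $q$ exceeds a large absolute constant. Fix a prime $p\in[M^3,2M^3]$ and set

$$r=q^3,\quad L=\lceil s/r\rceil,\quad g=\lfloor p/(qs)\rfloor,\quad \rho=\lfloor\ell/q^3\rfloor,\quad \beta=rLg/p .$$

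Since $q^7\log^2M\le\ell\le s\le M$, we have

$$\frac1{2q}\le\beta\le\frac2q,\qquad \frac{sg}p\le\frac1q,\qquad L\le\frac{2s}{q^3},\qquad \frac{q^4\log^2M}2\le\rho\le\frac s{q^3}. \tag{5}$$

Divide the labels into *rounds* of $\rho$ consecutive labels, the last possibly incomplete. For each round, draw fresh independent uniform residues $z,a,b$ modulo $p$, and define

$$\varphi(x)=z^{\iota(x)}\bmod p,\qquad \psi(x)=\Big\lfloor\frac{(a\iota(x)+b)\bmod p}{g}\Big\rfloor .$$

For $1\le i\le r$, let $B_i=\{x:(i-1)L\le\psi(x)<iL\}$. Put $B=\bigcup_iB_i$ and $A=\Omega\setminus B$.

The values $\psi(x)$ are pairwise independent, as in Carter–Wegman hashing [4]. Each equals any given integer in $[0,rL)$ with probability $g/p$. In particular, $\Pr(x\in B)=\beta$.

Call a function *available* if it is a linear combination of $1$, $\iota$ and the labels already built.

**Lemma 6.** *For all $z,a,b$, the functions $\varphi$, $\psi1_B$ and $1_{B_1},\dots,1_{B_r}$ can be made available using $O(\log^2M+r)$ labels.*

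**Proof.** If $y$ is available and integer-valued, one label makes any indicator $1[y\ge t]$ available. In particular, one label gives the product of two available $0/1$ functions.

Suppose $0\le y<2^jt$ for a positive integer $t$. Long division uses $j$ such comparisons. It makes available the binary digits of $\lfloor y/t\rfloor$ and the remainder $y\bmod t$.

Hence $O(\log M)$ labels give $\psi$ and its digits. Then $r$ comparisons give the $1_{B_i}$, and multiplying the digits of $\psi$ by $1_B$ gives $\psi1_B$.

For $\varphi$, first extract the binary digits $e_0,e_1,\dots$ of $\iota$. Put $z_i=z^{2^i}\bmod p$, $y_0=1$ and

$$y_{i+1}=\big(y_i+(z_i-1)e_iy_i\big)\bmod p .$$

Each step extracts the digits of $y_i$, multiplies them by $e_i$, and reduces a number in $[0,p^2)$ modulo $p$. This costs $O(\log M)$ labels. After $\lceil\log M\rceil$ steps we obtain $\varphi$. □

Each round begins with a fixed number $\rho_0$ of *auxiliary* labels, which carry out Lemma 6 and are padded with constant labels if necessary. By (5), we can take $\rho_0=O(\rho/q)$. The other labels of the round are *main* labels.

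Let $W_k$ be the sum of $V_k$ and the span of all labels in the rounds before that of $k$. A main label $f_k$ is drawn as follows.

1. On $A$, it is a uniform element of $\Sigma(\varphi+W_k,A)$.
2. For each $i$, draw independently a uniform integer $u_i\in[(i-1)L,iL)$ and a uniform sign $\sigma_i$. On $B_i$, put $f_k=sgn(\psi-u_i+\sigma_i/2)$.

These draws are fresh for every main label.

The resulting chain belongs to $\mathcal F$. Indeed, $\theta=\sum_i(\psi-u_i+\sigma_i/2)1_{B_i}$ is available and vanishes exactly on $A$. So $f_k=sgn(\varphi+w+K\theta)$ for a suitable $w\in W_k$ and large $K$.

**Lemma 7.** *For every $k$ and every fixed $S$ with $\nu_{V_k}(S)\le k-1$, we have $\mathbb E\,\nu_{W_k}(S)=O(s/q)$.*

**Proof.** Note that $|S|\le s$. As the chain is built, let $U$ be the sum of $V_k$ and the span of the labels so far, and let $\nu=\nu_U(S)$.

Consider a complete round that starts with $\nu\ge s/q$, and condition on everything before it. Let $J$ be the complement in $S$ of a maximal $U$-independent subset, so that $|J|\ge s/q$. Call $x\in J$ *solitary* if $x\in B$ and no other point of $S$ has the same value of $\psi$.

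By pairwise independence and Chebyshev's inequality,

$$\Pr\big(|J\cap B|<\tfrac34\beta|J|\big)\le\frac{16}{\beta|J|}=O(1/q).$$

The expected number of non-solitary points in $J\cap B$ is at most $\beta|J|\,sg/p\le\beta|J|/q$. By Markov's inequality, this number exceeds $\beta|J|/4$ with probability at most $4/q$. So, with probability $1-O(1/q)$, there are at least $\beta|J|/2\ge s/(4q^2)$ solitary points.

Suppose this event occurs, and consider a main label $f$ of the round. Condition on all earlier draws and on $f|_A$. Since the round began, $\dim U|_S$ has grown by at most $\rho$. Hence $S\setminus J$ extends, by at most $\rho$ points, to a maximal independent subset $S\setminus J'$ for the current $U$. By (5), $J'$ contains at least $s/(8q^2)$ solitary points.

Let $n_i$ be the number of these points in $B_i$. Say that $i$ is *hit* if $u_i=\psi(x)$ for one of them. The indices are hit independently, with probabilities $n_i/L$. Let $X$ be the number of hits.

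Fix all the $u_i$, and fix $\sigma_i$ for the indices that are not hit. Then $f|_S$ is determined except at $X$ points of $J'$, where its values are independent uniform signs. An element of $U|_S$ is determined by its values on $S\setminus J'$, so at most one of these $2^X$ outcomes lies in $U|_S$. This is Odlyzko's argument [10]. It follows that

$$\Pr(f|_S\in U|_S)\le\mathbb E\,2^{-X}=\prod_i\Big(1-\frac{n_i}{2L}\Big)\le\exp\Big(-\frac{s}{16q^2L}\Big)\le e^{-q/32}.$$

Since $\rho_0=O(\rho/q)$, the expected decrease of $\nu$ during the round is at least $\rho-O(\rho/q)$.

Define the *shortfall* of a complete round as $\rho$ minus the decrease of $\nu$ if the round starts with $\nu\ge s/q$, and as zero otherwise. It is nonnegative and has expectation $O(\rho/q)$.

Put $\nu_0=\nu_{V_k}(S)\le\min(k-1,s)$. The first $\lfloor\nu_0/\rho\rfloor$ rounds all precede the round of $k$. After them, either $\nu<s/q$, or $\nu$ is at most $\rho$ plus their total shortfall. Therefore

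$$\mathbb E\,\nu_{W_k}(S)\le s/q+\rho+O(\nu_0/q)=O(s/q).\qquad\square$$

**Theorem 8.** *For all categorical predictors, all $h$, and all sub-graphs $\mathcal H_1,\dots,\mathcal H_h$ without V-structures,*

$$0\le\Lambda-\log|\mathcal F|\le C\Big(\frac{\log^2M}{\ell}\Big)^{1/8}\,\ell\,s\log\frac{eM}s ,$$

*where $C$ is an absolute constant. In particular, $\log|\mathcal F|\sim\Lambda$ if $\ell/\log^2M\to\infty$ and $d=O(h+\min_kd_k)$.*

The last condition holds automatically when all labels use the same sub-graph.

**Proof.** The left inequality is Lemma 4. Write $\eta=(\log^2M/\ell)^{1/8}$.

*Case $h\le4M$.* Here $h\le4\ell$. If $q$ is bounded, the claim follows from Lemma 4 by taking $C$ large. Otherwise we use the random chain, and convert small expected nullity into a count by an entropy argument. Anthony [1] uses a conversion of this kind for polynomial threshold functions. Write $\mathrm{Ent}$ for Shannon entropy.

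Fix a main label $k$. Let $\omega$ consist of all draws from earlier rounds together with the current $z,a,b$. Let $S$ be uniform among the $N_{k-1}(V_k)$ sets of $V_k$-nullity at most $k-1$, independently of the chain.

Choose a maximal $W_k$-independent subset of $S\cap A$ by a rule that does not involve $z$. Let $S'$ be this subset if it is $\varphi$-regular for $W_k$, and let $S'=\emptyset$ otherwise. By Lemmas 2(b) and 7,

$$\mu:=\mathbb E|S\setminus S'|\le\beta s+\mathbb E\,\nu_{W_k}(S)+s/M=O(s/q).$$

Subadditivity and concavity of entropy give

$$\mathrm{Ent}(S\setminus S')\le MH_2(\mu/M)\le\mu\log\frac{eM}\mu=O\Big(\frac{\log q}q\,s\log\frac{eM}s\Big).$$

Given $\omega$, the set $S'$ takes at most $|\Sigma(\varphi+W_k,A)|$ values, by Lemma 2(a). Since $S'$ and $S\setminus S'$ determine $S$,

$$\log N_{k-1}(V_k)=\mathrm{Ent}(S\mid\omega)\le\mathbb E\log|\Sigma(\varphi+W_k,A)|+\mathrm{Ent}(S\setminus S').$$

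By construction, the expectation on the right equals $\mathrm{Ent}(f_k|_A\mid\omega,f_1,\dots,f_{k-1})$. This is at most $\mathrm{Ent}(f_k\mid f_1,\dots,f_{k-1})$.

Now sum over the main labels. There are $O(h/q)$ auxiliary labels, and each contributes at most $s\log(eM/s)$ to $\Lambda$. By the chain rule,

$$\log|\mathcal F|\ge\mathrm{Ent}(f_1,\dots,f_h)\ge\Lambda-O\Big(\frac{\log q}q\,hs\log\frac{eM}s\Big).$$

Since $(\log q)/q=O(q^{-7/8})=O(\eta)$, this case is proved.

*Case $h>4M$.* Now $\ell=s=M$, and $N_{k-1}(V_k)=2^M$ for $k>M$. Let $\mathcal F'$ and $\Lambda'$ refer to the first $3M$ labels. By the first case, $\Delta:=\Lambda'-\log|\mathcal F'|=O(\eta M^2)$. Put

$$t=\min\big(M,\lceil(\Delta+2M+1)/M\rceil\big).$$

We claim that at least half of the chains in $\mathcal F'$ span a subspace of codimension at most $t$ in $\mathbb R^\Omega$. This is trivial if $t=M$, so suppose $t<M$.

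In every chain, at least $M$ of the labels $M+1,\dots,3M$ lie in the span of their predecessors. If the final codimension exceeds $t$, each such span contains at most $2^{M-t}$ sign vectors. Choosing the $M$ positions and applying Lemma 4 at the others, we find at most $2^{2M}2^{\Lambda'-tM}\le|\mathcal F'|/2$ such chains. This proves the claim.

Extend each remaining chain by $t$ labels, each positive at a single point, so that the labels and the constants span $\mathbb R^\Omega$. All later labels are then arbitrary. Hence

$$\log|\mathcal F|\ge\Lambda-\Delta-1-tM=\Lambda-O(\eta M^2).$$

Finally, suppose $d=O(h+\min_kd_k)$. For $k>h/2$, the number $\min(M,d_k+k-1)$ is at least a constant multiple of $s$. By Lemma 1, $\Lambda$ is then at least a constant multiple of $hs\log(eM/s)$. This gives the last assertion. □

**Example 2.** In Example 1, the nullity of $S$ is the number of squares contained in $S$. Therefore

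$$N_j(V_k)=\sum_{i\le j}\binom{M/4}i15^{M/4-i}.$$

If $h/n^2\to\infty$ and $h=o(M)$, Theorem 8 gives

$$\log|\mathcal F|\sim\frac{hM}4\log15,\qquad \Gamma\sim\frac{hM}4\log\frac{15}{14}.$$

The bound of [18, Lemma 7], which uses only dimensions, is asymptotic to $\frac{hM}4\log16$ here. So dimensions alone do not give the leading term of $\log|\mathcal F|$ through that bound, while $\Lambda$ does.

## 5. Chain classifiers vs. binary relevance

The function $\Phi$ in (1) satisfies $\Phi(\alpha)\sim\frac{\alpha^2}2\log\frac1\alpha$ as $\alpha\to0$. For $\alpha\ge\frac12$ it equals $\alpha-\kappa$, where

$$\kappa=\frac12-\frac1{4\ln2}=0.139\ldots$$

**Theorem 9.** *Consider any sequence of multi-label problems whose predictor sub-graphs have no V-structures.*

*(a) If $d=o(\min(h,M))$, then $\Gamma\sim\log|\mathcal F|\sim M^2\Phi(h/M)$.*

*(b) If $d=o(M)$ and $h\ge M/2$, then $|\mathcal F|/2^{hM}=2^{-(\kappa+o(1))M^2}$.*

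*(c) If $s=o(M)$ and $s^8\log^2M=o(h^9)$, then $\Gamma\ge(1-o(1))\binom h2\log(M/s)$.*

**Proof.** For (a), pass to a subsequence on which $h/M$ converges in $[0,\infty]$.

If the limit is $0$, then $d=o(h)$ implies $hd\log(eM/d)=o(h^2\log(M/h))$. The claim follows from (2) and (4).

Otherwise $\ell$ is of order $M$, and Theorem 8 gives $\log|\mathcal F|=\Lambda-o(M^2)$. We also have

$$\binom M{\le k-1}\le N_{k-1}(V_k)\le\binom M{\le d+k-1}.$$

Thus $\log N_{k-1}(V_k)=MH_2(\min(k/M,\frac12))+o(M)$ uniformly for $k\le M$, and it equals $M$ for $k>M$. Summing,

$$\log|\mathcal F|=M^2\Phi(h/M)+o(M^2).$$

This proves (b). It also proves (a), because the main term has order $hM$ while $\log|\mathcal D|=o(hM)$ by (2).

For (c), let $j\le h-2$. Adding a point to a set of nullity at most $j$ gives a set of nullity at most $j+1$. There are at least $M-s$ points to add, and each resulting set arises at most $s$ times. Hence $N_{j+1}(V_k)\ge N_j(V_k)(M-s)/s$. By (2),

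$$\Lambda-\log|\mathcal D|\ge\binom h2\log\frac{M-s}s .$$

Under the hypotheses of (c), the error in Theorem 8 is $o(h^2\log(M/s))$. □

**Remark 1.** With a fixed incomplete sub-graph, the fraction of all decision functions induced by binary relevance decays exponentially in $h$. Part (b) shows that, for chains, the logarithm of this fraction stops decreasing to first order at $h=M/2$. Part (c) gives a gain quadratic in $h$ even in ranges where $h$ is much smaller than $d$.

We now turn to NB over binary predictors, where arbitrarily short chains can be treated. Besides (3), we use three known results.

- An $N\times N$ matrix of independent uniform signs is singular with probability $(1/2+o(1))^N$ [16].
- With probability $1-O(N^{-99})$, the span of $N-1$ independent uniform vectors in $\{-1,+1\}^N$ contains no sign vectors other than these and their negatives [20, Theorem 3].
- Order the hyperplanes of an affine arrangement. A *circuit* is a minimal subfamily with nonempty intersection and dependent normals. Removing its first member gives a *broken circuit*. The number of regions equals the number of subfamilies that have nonempty intersection and contain no broken circuit [11, 22].

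**Lemma 10.** *Let $V$ be the space of affine functions on $\{-1,+1\}^n$. There is $c>0$ such that, for large $n$, at least half of all threshold functions $f$ satisfy $|sgn(V+\langle f\rangle)|\ge2^{cn}T_n/9$.*

**Proof.** Let $x_1,\dots,x_{n+2}$ be independent uniform points. Let $Q$ be the set of sign vectors of the form $(v(x_1),\dots,v(x_{n+2}))$ with $v\in V$.

Multiply the rows $(1,x_i)$ by independent uniform signs and append a uniform sign column. The result is a square matrix of independent uniform signs. It is singular whenever its last column lies in the span of the others. Hence $\mathbb E|Q|\le2^{o(n)}$.

Let $f$ and $f'$ be independent uniform threshold functions. By Lemma 3, they agree at all the $x_i$ with probability at most $2^{-n}+(1-\varepsilon)^{n+2}$. The Cauchy–Schwarz inequality gives, for some $c\in(0,1)$,

$$\Pr\big((f(x_i))_i\in Q\big)\le(\mathbb E|Q|)^{1/2}\big(2^{-n}+(1-\varepsilon)^{n+2}\big)^{1/2}\le2^{-2cn}.$$

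Put $S=\{x_1,\dots,x_{n+1}\}$ and

$$Y=\{y\notin S:\ f|_{S\cup\{y\}}\in V|_{S\cup\{y\}}\}.$$

With probability $1-o(1)$, the following three statements hold:

1. $S$ is an affine basis of $\mathbb R^n$.
2. No affine hull of $n$ points of $S$ contains another point of the cube.
3. $|Y|\le2^{-cn}M$.

They follow, respectively, from [16], from [20] with a union bound, and from Markov's inequality. So, for at least half of all $f$, at least half of all $(n+1)$-sets $S$ have the three properties.

Fix such an $f$, and order the hyperplanes $\{v\in V:v(x)=-f(x)\}$ uniformly at random. By properties 1 and 2, such a set $S$ contains a broken circuit only if some $y\in Y$ precedes all of $S$. So $S$ contains none with probability at least $(n+1)/(n+1+|Y|)$. A related weighting by the sizes of spans appears in Irmatov [6].

The number of regions is therefore at least

$$\frac12\binom M{n+1}\frac{n+1}{2\cdot2^{-cn}M}=\frac{2^{cn}}4\binom{M-1}n\ge\frac{2^{cn}T_n}9,$$

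by (3). Distinct regions give distinct functions $sgn(f+v)$. □

**Theorem 11.** *For NB base models over $n$ binary predictors, with $M=2^n$, the following hold.*

*(a) For $2\le h\le M$, we have $\Gamma=\binom h2\log(M/h)+O(h^2+hn\log h)$.*

*(b) If $h\to\infty$ and $n\to\infty$, at any relative rate, then $\Gamma\sim M^2\Phi(h/M)$.*

*(c) For all large $n$ and all $h\ge2$, the ratio $\Gamma/(M^2\Phi(h/M))$ lies between two positive absolute constants.*

**Proof.** (a) The upper bound follows from (3) and (4), since $d=n+1$.

For the lower bound, put $t=\lceil\log h\rceil$. Let $\chi(x)\in\{0,\dots,2^t-1\}$ be the integer whose binary digits are given by the first $t$ predictors, and let $A_k=\{\chi=k-1\}$. Let $E_k$ consist of the threshold functions on this subcube that are positive on at least half of it. Then $|E_k|\ge T_{n-t}/2$.

Adding a large multiple of $k-1-\chi$ to an affine function makes it negative on all later $A_i$ without changing it on $A_k$. So Lemma 5 applies with some $b\ge M/(4h)$, and

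$$\Gamma\ge\binom h2\log\frac M{4h}-h\log\frac{2T_n}{T_{n-t}} .$$

By (3), the last logarithm is $O(n\log h)$.

(b) Pass again to a subsequence on which $h/M$ converges. If the limit is positive, use Theorem 9(a). If it is zero, the identity $n=\log h+\log(M/h)$ shows that the error in (a) is $o(h^2\log(M/h))$.

(c) By (b), it suffices to treat $h$ below some absolute constant. In that range $M^2\Phi(h/M)$ has order $n$, and $\Gamma=O(n)$ by (a). Choose $f_1$ as in Lemma 10, and choose each later label in $sgn(V+\langle f_1\rangle)$. This gives

$$|\mathcal F|/|\mathcal D|\ge\tfrac12\,(2^{cn}/9)^{h-1},$$

so $\Gamma$ is at least a constant multiple of $n$. □

## 6. Conclusions and open problems

We have replaced the inequality $|\mathcal F|>|\mathcal D|$ by asymptotic formulas. Once $\min(h,M)$ is much larger than $\log^2M$, nullity counts determine $\log|\mathcal F|$ to first order for every common base structure without V-structures. When $d=o(h)$ and $h=o(M)$, each of the $\binom h2$ links between labels contributes about $\log(M/h)$ bits.

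Some ranges remain open. For general sub-graphs, we have not determined $\log|\mathcal F|$ when $h$ is both $O(d)$ and $O(\log^2M)$. For binary NB and fixed $h$, we have found the order of $\Gamma$ but not its constant; Theorem 11(a) suggests $\Gamma\sim\binom h2n$. Sub-graphs with V-structures would need other methods, since their polynomial families need not be linear spaces.
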